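# Wavelet Density Estimation for a Negatively Associated Biased Sample: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye, Liu and Yu stated that a block thresholding wavelet estimator attains the independent-sample $L^p$ rates over Besov balls for negatively associated (NA) biased samples. We show that this statement is false. Already without bias, their estimator is inconsistent on a fixed NA sequence with uniform marginals, and no estimator attains the stated rates uniformly over NA samples. We then give a short proof of a corrected theorem, in which negative association is replaced by an exponential moment condition satisfied by independent samples and by NA Gaussian copulas. With a sufficiently large threshold constant, the stated rates hold, apart from a logarithmic factor in one endpoint case. The proof uses neither Talagrand's nor Rosenthal's inequality. Under the original assumptions, a different threshold attains a slower rate, which matches our lower bound for the unbiased model up to logarithms.

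**Keywords:** wavelet; block thresholding; negatively associated; biased sample; counterexample

**MSC:** 62G07, 62G20, 60E15

## 1. Introduction

Suppose that a density $g$ on $[0,1]$ is to be estimated from observations $Y_1,\dots,Y_n$ whose common density is
$$f(y)=\frac{\eta(y)g(y)}{\mu},\qquad \mu=\int_0^1\eta g, \tag{1}$$
where the biasing function $\eta$ is known.

For independent observations, this model was studied by Efromovich [2] and by Ramirez and Vidakovic [3]. Block thresholding of density estimators was developed by Hall, Kerkyacharian and Picard [4] and by Chicken and Cai [5], and its $L^p$ form is due to Picard and Tribouley [6]. The positive results closest to ours are Chesneau's. He reduced the $L^p$ risk bound to a moment inequality and a deviation inequality for blocks [7], and he treated Model (1) under independence [8]. The established route to the deviation inequality combines the inequalities of Talagrand and Rosenthal; see, for example, [9].

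The following kind of dependence comes from Alam and Saxena [10] and Joag-Dev and Proschan [11].

**Definition 1.** Random variables $Y_1,Y_2,\dots$ are NA if
$$\operatorname{Cov}\big(f_1(Y_t,t\in A),\,f_2(Y_t,t\in B)\big)\le0$$
whenever $A,B$ are disjoint finite sets, $f_1,f_2$ are coordinatewise nondecreasing, and the covariance exists.

Wavelet estimators for NA samples were considered in [12–14]. Continuing that work, Ye, Liu and Yu [1, Theorem 1] stated the following bound for their block estimator $\hat g$, for identically distributed NA samples and balls of $B^s_{h,q}$ with $s>\max\{1/h,1/2\}$:
$$\sup_g E\|\hat g-g\|_p^p\le C\begin{cases}n^{-ps/(2s+1)},&h\ge p,\\ (\log n/n)^{ps/(2s+1)},&p/(2s+1)\le h<p.\end{cases} \tag{2}$$
We read their loss as the $L^p$ risk announced in their abstract. Our counterexample includes $p=h=2$, so it does not depend on this reading.

Our aim was a simpler proof of (2). **No proof at full strength is possible, because (2) is false under the stated hypotheses.** Theorem 1 shows this. Its idea is that a negatively correlated Gaussian vector remains NA when all its coordinates undergo a common random distortion of size $cn^{-1/2}$. The stability of negative association under perturbation has been studied topologically by Root and Kon [15], but we know of no earlier counterexample to (2).

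We then prove two corrected statements. Theorem 2 keeps the block estimator and changes the dependence assumption. It includes independent samples, and its proof needs only the inequalities of Markov, Hölder and Minkowski and geometric sums. An exact identity removes the separate analysis of the estimator of $\mu$, a rounding argument replaces Talagrand's inequality, and the general theorem of [7] is not used. Theorem 3 keeps negative association and changes the threshold and the rate.

## 2. Notations and Assumptions

Let $\phi,\psi$ be a compactly supported $C^1$ orthonormal scaling function and wavelet. Let $\phi_{ij},\psi_{ij}$, for $i\ge0$ and $0\le j<2^i$, be the periodizations of $2^{i/2}\phi(2^iy-j)$ and $2^{i/2}\psi(2^iy-j)$. Then $\phi_{00}=1$ and $\int\psi_{ij}=0$. Put $\alpha_{ij}=\int g\phi_{ij}$, $\beta_{ij}=\int g\psi_{ij}$ and $\beta_i=(\beta_{ij})_j$. We write $\|\cdot\|_p$ for the norms of both $L^p[0,1]$ and $\ell^p$.

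Compact support gives $\sum_j|\psi_{ij}|\le C2^{i/2}$ and $\|\psi_{ij}\|_1\le C2^{-i/2}$. Hence, for $1\le p\le\infty$,
$$c\,2^{i(1/2-1/p)}\|a\|_p\le\Big\|\sum_ja_j\psi_{ij}\Big\|_p\le\Big\|\sum_j|a_j\psi_{ij}|\Big\|_p\le C2^{i(1/2-1/p)}\|a\|_p. \tag{3}$$
The upper bound follows from Hölder's inequality, and the lower bound follows from the upper one by duality and orthonormality. The same holds for $\phi_{ij}$.

Throughout, $1\le p<\infty$, $1\le h,q\le\infty$, $s>1/h$ and $\gamma=s+1/2-1/h$. We use the following assumptions.

**(A1)** $g\le c_1$, where $c_1>1$.

**(A2)** $\eta$ is nonincreasing and $0<c_2\le\eta\le c_3$.

**(A3)** There is a constant $c_4$, independent of $n$, such that every Borel function $v$ with $|v|\le1$ and $Ev(Y_1)=0$ satisfies
$$E\exp\Big\{\sum_{t=1}^nv(Y_t)\Big\}\le\exp\{c_4\,nEv^2(Y_1)\}. \tag{4}$$

For fixed $K>0$, let $\mathcal B$ be the set of densities that satisfy (A1) and the Besov condition
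$$\big\|(2^{i\gamma}\|\beta_i\|_h)_{i\ge0}\big\|_q\le K.$$
Constants $c,C$ may depend on the fixed parameters and the wavelet, but not on $n$, on $g\in\mathcal B$, or otherwise on the joint law of the sample.

**Remark 1.** Assumptions (A1) and (A2) are those of [1]. For an NA sample, (4) holds with $c_4=1$ for every *monotone* $v$. Indeed, induction on Definition 1 gives $E\prod_t e^{v(Y_t)}\le\prod_t Ee^{v(Y_t)}$, and $e^x\le1+x+x^2$ on $[-1,1]$. Assumption (A3) asks for this bound without monotonicity.

## 3. Estimator and Main Results

Define
$$\hat\mu=\Big(\frac1n\sum_t\frac1{\eta(Y_t)}\Big)^{-1},\qquad \hat\beta_{ij}=\frac{\hat\mu}n\sum_t\frac{\psi_{ij}(Y_t)}{\eta(Y_t)},$$
and define $\hat\alpha_{ij}$ likewise. Cut each level into consecutive blocks $\Delta$ of length $L$, the last possibly shorter. Write $\hat\beta_\Delta$ for the vector of coefficients in $\Delta$. Given thresholds $\lambda_i$, put $\Lambda_i=L^{1/p}\lambda_i$ and
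$$\hat g=\sum_j\hat\alpha_{i_0j}\phi_{i_0j}+\sum_{i=i_0}^{i_1-1}\sum_\Delta I\big(\|\hat\beta_\Delta\|_p>\Lambda_i\big)\sum_{j\in\Delta}\hat\beta_{ij}\psi_{ij},\qquad 2^{i_1}\asymp \frac n{\log n}. \tag{5}$$
The estimator of [1] uses, with a particular constant $\kappa$, the tuning
$$L\asymp2^{i_0}\asymp(\log n)^{(p\vee2)/2},\qquad\lambda_i=\lambda=\kappa n^{-1/2}. \tag{6}$$
Finally, let
$$\nu=\min\Big\{\frac{s}{2(s+1)},\ \frac{s-1/h+1/p}{2(s+1-1/h)}\Big\}.$$
Note that $\nu<s/(2s+1)$.

**Theorem 1.** *Let $\eta\equiv1$.*

*(a) There is an infinite NA sequence of uniform random variables on $[0,1]$ such that, for every $p$ and every fixed $\kappa>0$, the estimator (5)–(6) satisfies*
$$\liminf_{n\to\infty}E\|\hat g-1\|_p^p\ge1.$$

*(b) For all large $n$ and every estimator $\tilde g$, there is an NA sample with common density $g\in\mathcal B$ for which $E\|\tilde g-g\|_p^p\ge cn^{-p\nu}$.*

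**Theorem 2.** *In Model (1), assume (A1)–(A3). There is a constant $\kappa_0$, independent of $s,h,q,K$, such that for fixed $\kappa\ge\kappa_0$ and all large $n$, the estimator (5)–(6) satisfies*
$$\sup_{g\in\mathcal B}E\|\hat g-g\|_p^p\le C\begin{cases}n^{-ps/(2s+1)},&h\ge p,\\ (\log n/n)^{ps/(2s+1)},&p/(2s+1)<h<p,\\ (\log n/n)^{ps/(2s+1)}(\log n)^{(1-h/q)_+},&h=p/(2s+1).\end{cases}$$

**Theorem 3.** *In Model (1), let the sample be NA and assume (A1) and (A2). In (5), take $L=1$, $i_0=0$ and $\lambda_i=\kappa2^{i/2}\sqrt{\log n/n}$, where $\kappa$ is a sufficiently large constant independent of $s,h,q,K$. If $p\ne h(s+1)$, then for all large $n$,*
$$\sup_{g\in\mathcal B}E\|\hat g-g\|_p^p\le C(\log n/n)^{p\nu}.$$
*If $p=h(s+1)$, the bound holds with an additional factor $(\log n)^p$.*

**Remark 2.** The proof in [1] writes $\psi=\bar\psi-\tilde\psi$ with bounded, nonnegative, nondecreasing parts, and then uses $\int_0^1\bar\psi_{ij}^2\le1$. However, $\bar\psi$ is bounded away from zero on a half-line, so this integral has order $2^i$ for $j\le2^{i-1}$. Theorem 1(b) rules out the rates (2), even up to logarithms, in any result that is uniform over NA samples. We have not checked whether [12–14] impose further hypotheses.

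**Remark 3.** Theorem 2 departs from the claim in [1] in three ways:

- It assumes (A3) in place of negative association.
- It takes $\kappa$ sufficiently large, as in [9], and does not assert the numerical value used in [1].
- It has an extra logarithmic factor when $h=p/(2s+1)$ and $q>h$. Remark 4 shows that this estimator incurs the factor even for independent samples.

Its proof uses neither $s>1/2$ nor the monotonicity of $\eta$.

## 4. Examples

Suppose that, for some $\rho\ge1$ and all bounded Borel functions $F\ge0$,
$$E\prod_tF(Y_t)\le\big(EF(Y_1)^\rho\big)^{n/\rho}. \tag{7}$$
Take $F=e^v$ and use $e^{\rho x}\le1+\rho x+\rho^2e^\rho x^2$ for $|x|\le1$. This gives (A3) with $c_4=\rho e^\rho$. Below, $Q$ is the quantile function of $f$.

**Example 1.** Independent samples satisfy (7) with $\rho=1$. An $m$-dependent sample satisfies it with $\rho=m+1$, by Hölder's inequality over the residue classes modulo $m+1$.

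**Example 2.** Let $Y_t=Q(\Phi(Z_t))$, where $\Phi$ is the standard normal distribution function and $Z$ is centered Gaussian with unit variances and nonpositive correlations. This sample is NA [11]. The covariance matrix is $\Sigma=I-A$ with $A$ entrywise nonnegative. Since $\Sigma$ is positive semidefinite,
$$x^\top\Sigma x\le\|x\|_2^2+|x|^\top A|x|\le2\|x\|_2^2.$$
Chen, Dafnis and Paouris [16, Theorem 1(i)] proved that $\Sigma\le2I$ implies $E\prod_t F_t(Z_t)\le\prod_t(EF_t(Z_t)^2)^{1/2}$ for nonnegative measurable $F_t$. Thus (7) holds with $\rho=2$.

**Example 3.** Let $Y_t=Q((\pi_t-1+U_t)/n)$, where $\pi$ is a uniform permutation and the $U_t$ are uniform on $[0,1]$, all independent. This stratified sample is NA [11]. The left side of (7) is the product of the means of $F\circ Q$ over the $n$ strata. The arithmetic–geometric mean inequality gives (7) with $\rho=1$.

## 5. Proof of Theorem 1

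Both parts rest on one lemma. We also use that negative association is preserved by applying nondecreasing maps to the coordinates and by taking unions of independent families [11].

**Lemma 1.** *Let $\sigma=(2n)^{-1/2}$, and let $Z\in\mathbb R^n$ be centered Gaussian with covariance $I-\sigma^2\mathbf 1\mathbf 1^\top$. Let $\xi$ be independent of $Z$. Suppose that $T_x(z)$ is jointly measurable and nondecreasing in $z$, and that $|T_x(z)-z|\le\sigma/4$ for all $x,z$. Then $T_\xi(Z_1),\dots,T_\xi(Z_n)$ are NA.*

**Proof.** Fix $A,B,f_1,f_2$ as in Definition 1. By Hoeffding's identity
$$\operatorname{Cov}(f_1,f_2)=\iint\operatorname{Cov}\big(I(f_1>x),I(f_2>y)\big)\,dx\,dy,$$
we may assume that $f_1,f_2$ take values in $\{0,1\}$. Comparing covariance matrices, we may also represent
$$Z_A=W_A+\sigma\theta\mathbf 1,\qquad Z_B=W_B-\sigma\theta\mathbf 1.$$
Here $W_A,W_B,\theta,\xi$ are independent, $\theta$ is standard normal, and $W_A,W_B$ are centered Gaussian with covariance $I-n^{-1}\mathbf 1\mathbf 1^\top$ in their respective dimensions. These matrices are positive semidefinite because $|A|,|B|\le n$.

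Given $(W_A,W_B)$, the conditional means of $f_1$ and $f_2$ depend only on $W_A$ and $W_B$, respectively, so they are independent. It therefore suffices to fix $W_A,W_B$ and show that the events $U_1=\{f_1=1\}$ and $U_2=\{f_2=0\}$ are nonnegatively correlated.

Both events are increasing in $\theta$. Up to null sets, $U_k=\{\theta>a_k(\xi)\}$, where $a_k(x)\in[-\infty,\infty]$ is the infimum of the $\theta$ for which $U_k$ occurs when $\xi=x$. Since $T_x(z)\le T_{x'}(z+\sigma/2)$, we have
$$a_k(x')\le a_k(x)+\tfrac12\qquad\text{for all }x,x'.$$
If $a_1\le a_2$ everywhere, or $a_2\le a_1$ everywhere, the events are nested and we are done.

Otherwise both functions are finite, and the two intervals $[\inf a_k,\sup a_k]$ intersect. All values of $a_1$ and $a_2$ then lie in one interval $[z,z+1]$. Hence
$$\begin{aligned}\operatorname{Cov}(I_{U_1},I_{U_2})&=P(U_1\cap U_2)P(U_1^c\cap U_2^c)-P(U_1\setminus U_2)P(U_2\setminus U_1)\\&\ge P(\theta>z+1)P(\theta<z)-\tfrac14P(z\le\theta\le z+1)^2.\end{aligned}$$
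The last expression is invariant under $z\mapsto-z-1$, so assume $z\ge-1/2$. Then $P(\theta<z)>0.3$. By the Cauchy–Schwarz inequality and $(y+1)^2/2\le y^2+1$,
$$P(z\le\theta\le z+1)^2\le\frac1{2\pi}\int_z^{z+1}e^{-y^2}dy\le\frac e{\sqrt{2\pi}}P(\theta>z+1)\le1.1\,P(\theta>z+1).$$
Since $0.3>1.1/4$, the covariance is nonnegative. □

**Proof of Theorem 1.**

**Part one: Inconsistency.** Apply Lemma 1 in dimension $m$, with $\delta=\sigma/2$, with $\xi$ uniform on $[0,1]$, and with
$$T_\xi(z)=\delta\big(\lfloor z/\delta+\xi\rfloor-\xi+\tfrac12\big).$$
This map rounds to a randomly shifted lattice. For every $z$, the error $T_\xi(z)-z$ is uniform on $[-\sigma/4,\sigma/4]$. The variables $T_\xi(Z_t)$ therefore have a common continuous distribution function. Applying that function to them gives an NA batch of $m$ uniform variables.

The batch has at most $2\max_t|Z_t|/\delta+2$ distinct values. Since $E\max_t|Z_t|\le(\sum_tEZ_t^4)^{1/4}\le(3m)^{1/4}$, the expected number is $O(m^{3/4})$. Concatenate independent batches of sizes $2,4,8,\dots$. The resulting sequence is NA, and the number $N_n$ of distinct values among its first $n$ terms satisfies $EN_n\le Cn^{3/4}$.

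Let $g^*$ be (5) with every block kept. A change of orthonormal basis gives $g^*=\sum_j\hat\alpha_{i_1j}\phi_{i_1j}$. Thus $g^*$ vanishes outside a set of measure at most $CN_n2^{-i_1}$, and
$$E\|g^*-1\|_p\ge E\|g^*-1\|_1\ge1-Cn^{-1/4}\log n.$$
Level $i$ has at most $C2^i/L$ blocks, and each discarded block has norm at most $L^{1/p}\lambda$. By (3),
$$\|g^*-\hat g\|_p\le C\sum_{i<i_1}2^{i/2}\lambda\le C(\log n)^{-1/2}.$$
Hence $E\|\hat g-1\|_p\ge1-o(1)$, and Jensen's inequality proves (a).

**Part two: Lower bound.** We use Le Cam's two-point method. For a small constant $\varepsilon>0$, put
$$\zeta=\varepsilon n^{-1/2}2^{i/2}\sum_{j\in J}\psi_{ij},$$
with one of two choices:

- $2^{i(s+1)}\asymp\sqrt n$, and $J$ consists of all $j$ for which $\psi_{ij}$ is supported in $[1/4,3/4]$;
- $2^{i(s+1-1/h)}\asymp\sqrt n$, and $J$ consists of one such $j$.

In both cases, the Besov norm of $\zeta$ and $\|\zeta\|_\infty$ are at most $C\varepsilon$. For small $\varepsilon$, it follows that $1+\zeta\in\mathcal B$ and $1+2\zeta\ge1/2$. By (3), the two choices give the two exponents in the definition of $\nu$. We take the one for which $\|\zeta\|_p\ge c\varepsilon n^{-\nu}$.

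Let $F(y)=y+2\int_0^y\zeta$. This is an increasing bijection of $[0,1]$, equal to the identity outside $[1/4,3/4]$. Each wavelet has integral zero, and each $y$ lies in a bounded number of their supporting intervals. Therefore $|F(y)-y|\le C\varepsilon n^{-1/2}$.

Take $Z$ as in Lemma 1, and let $\Psi$ be the distribution function of $Z_1$. Its inverse is Lipschitz on $[1/4,3/4]$, uniformly in $n$. For small $\varepsilon$, Lemma 1 thus applies to
$$T_0(z)=z,\qquad T_1=\Psi^{-1}\circ F^{-1}\circ\Psi,$$
with $\xi$ a fair coin. The sample $Y^0=(\Psi(Z_t))_t$ is NA with density $1$. The sample $Y^1=(\Psi(T_\xi(Z_t)))_t$ is NA with density $\frac12+\frac12(1+2\zeta)=1+\zeta$.

The two samples coincide on $\{\xi=0\}$, an event of probability $1/2$ independent of $Y^0$. Consequently,
$$\begin{aligned}E\|\tilde g(Y^0)-1\|_p^p+2E\|\tilde g(Y^1)-1-\zeta\|_p^p&\ge E\big[\|\tilde g(Y^0)-1\|_p^p+\|\tilde g(Y^0)-1-\zeta\|_p^p\big]\\&\ge2^{1-p}\|\zeta\|_p^p.\end{aligned}$$
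This proves (b). □

## 6. Proofs of Theorems 2 and 3

The first lemma replaces Talagrand's inequality. For Euclidean norms, deviation bounds under local exponential moment conditions are known; see Spokoiny [17]. Our argument is a variant of the usual discretization of the dual vector, and it treats all $r\ge2$ at once.

**Lemma 2.** *Let $r\ge2$, let $M\ge1$ be an integer, and let $V$ be a random vector of dimension $N\le M^r$. Suppose that*
$$Ee^{\langle a,V\rangle}\le e^{\omega\|a\|_2^2}\qquad\text{whenever }\|a\|_\infty\le M.$$
*For each $D>1$ there is $b=b(r,\omega,D)$ such that $P(\|V\|_r>2bM)\le e^{-(D-1)M^2}$.*

**Proof.** Put $H(x)=D|x|^re^{Dx^2}$. Since $H(0)=0$, we can choose $b$ so large that $\sum_{x\in\mathbb Z}H(x)e^{-(b-\omega)x^2}\le1$. Round $V/b$ to the integer vector
$$k_j=\operatorname{sgn}(V_j)\min\{\lfloor|V_j|/b\rfloor,M\}.$$
Then $k_jV_j\ge bk_j^2$. For any index set $J$ and integers $|a_j|\le M$, Markov's inequality gives
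$$P(k_j=a_j\text{ for all }j\in J)\le\prod_{j\in J}e^{-(b-\omega)a_j^2}.$$
Summing over the $a_j$ yields $E\prod_{j\in J}H(k_j)\le1$.

Let $\varepsilon=M^{2-r}$, so that $\varepsilon|k_j|^r\le k_j^2$. Using $e^x\le1+xe^x$ and expanding the product, we obtain
$$Ee^{D\varepsilon\|k\|_r^r}\le E\prod_j\big(1+\varepsilon H(k_j)\big)\le(1+\varepsilon)^N\le e^{M^2}.$$
Thus $P(\|k\|_r\ge M)\le e^{-(D-1)M^2}$. If $\|k\|_r<M$, no coordinate was truncated. In that case $|V_j|\le b(|k_j|+1)$, and so $\|V\|_r\le b(M+N^{1/r})\le2bM$. □

The second lemma is deterministic. It is the standard comparison of kept and discarded coefficients [4,7,18], and it covers the tunings of both theorems when $\kappa\ge1$.

Let $G$ be the event that $\|\hat\beta_\Delta-\beta_\Delta\|_p\le\Lambda_i/2$ for every block at the levels $i_0\le i<i_1$, and that the same holds for the blocks of scaling coefficients at level $i_0$. Let $d_{ij}$ be the wavelet coefficients of $\hat g-g$, and put
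$$R_i=\Big\|\sum_jd_{ij}\psi_{ij}\Big\|_p,\qquad w_i=2^{i/2}\lambda_i,\qquad u=p\wedge h.$$

**Lemma 3.** *For large $n$, we always have $\|\hat g-g\|_\infty\le Cn$. On $G$, we have $\|\hat g-g\|_p\le Cw_{i_0}+\sum_{i\ge i_0}R_i$, where*
$$R_i\le C\min\Big\{w_i,\ \ (L^{1/p}w_i)^{1-u/p}\,2^{-isu/p},\ \ 2^{-i(s-1/u+1/p)}\Big\}. \tag{8}$$

**Proof.** Each empirical coefficient is a weighted average of values of its basis function, so it is $O(2^{i/2})$. The first claim follows from (3) and (A1).

On $G$, every block at every level $i\ge i_0$ satisfies
$$\|d_\Delta\|_p\le\min\{\|\beta_\Delta\|_p,\,2\Lambda_i\}. \tag{9}$$
There are three cases to check.

- For a kept block, $\|d_\Delta\|_p\le\Lambda_i/2<\|\beta_\Delta\|_p$.
- For a discarded block, $d_\Delta=-\beta_\Delta$ and $\|\beta_\Delta\|_p\le3\Lambda_i/2$.
- For $i\ge i_1$, again $d_\Delta=-\beta_\Delta$. Here $|\beta_{ij}|\le K2^{-i_1\gamma}\le n^{-1/2}\le\lambda_i$, because $\gamma>1/2$.

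Level $i$ has at most $C2^i/L$ blocks, and $\|\cdot\|_p\le\|\cdot\|_u$ for vectors. Summing the $p$th power of (9) over the blocks gives
$$\|d_i\|_p^p\le C\min\big\{2^i\lambda_i^p,\ \Lambda_i^{p-u}\|\beta_i\|_u^u,\ \|\beta_i\|_u^p\big\}.$$
Hölder's inequality gives $\|\beta_i\|_u\le K2^{-i(s+1/2-1/u)}$, and (3) yields (8). The same count of blocks bounds the scaling part by $Cw_{i_0}$. □

Thus, if $P(G^c)\le Cn^{-2p}$, the event $G^c$ contributes only $O(n^{-p})$ to the risk. The term $w_{i_0}$ is $n^{-1/2}$ times a power of $\log n$, up to constants, so it is also negligible.

We sum over levels by the following *crossing rule*. The minimum of an increasing and a decreasing exponential function of $i$, summed over $i\in\mathbb Z$, is at most a constant times the value at which the two functions cross. The constant depends only on their rates, since the sum splits into two geometric series.

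**Proof of Theorem 2.**

**Part one: Large deviation inequality.** For a bounded function $\zeta$, set
$$S(\zeta)=\sum_{t=1}^n\frac{\zeta(Y_t)-\int\zeta g}{\sqrt n\,\eta(Y_t)}.$$
This is linear in $\zeta$, and its summands are centered by (1). The definition of $\hat\mu$ gives the exact identity
$$\hat\beta_{ij}-\beta_{ij}=\hat\mu\,n^{-1/2}S(\psi_{ij}),\qquad 0<\hat\mu\le c_3. \tag{10}$$

Let $r=p\vee2$ and $M=\lceil L^{1/r}\rceil\asymp\sqrt{\log n}$. Fix a block at a level $i<i_1$, and take $\zeta=\sum_{j\in\Delta}a_j\psi_{ij}$ with $\|a\|_\infty\le M$. By (3), $\|\zeta\|_\infty\le CM2^{i/2}\le C\sqrt n$. The summands of $S(\zeta)$ are therefore bounded by a constant $C_0$. Their second moments add up to
$$\int\Big(\zeta-\int\zeta g\Big)^2\frac g{\mu\eta}\le c_1c_2^{-2}\|a\|_2^2.$$
By (A3), Lemma 2 applies to $V=(S(\psi_{ij})/C_0)_{j\in\Delta}$ with a constant $\omega$.

Choose a constant $D$ with $e^{-(D-1)M^2}\le n^{-2p-1}$. Outside an event of at most this probability,
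$$\|\hat\beta_\Delta-\beta_\Delta\|_p\le c_3C_0n^{-1/2}L^{1/p-1/r}\,2bM\le4bc_3C_0L^{1/p}n^{-1/2}.$$
The same argument applies to the scaling blocks. There are at most $Cn$ blocks in all, so $P(G^c)\le Cn^{-2p}$ for $\kappa\ge\kappa_0=\max\{1,8bc_3C_0\}$.

**Part two: The case $h>p/(2s+1)$.** The first bound in (8) increases with $i$, and the second decreases. They cross where $\lambda2^{i/2}=L^{1/u-1/p}2^{-is}$. On $G$, the crossing rule gives
$$\Big(\sum_iR_i\Big)^p\le Cn^{-ps/(2s+1)}L^{(p/u-1)/(2s+1)}.$$
If $h\ge p$, the last factor equals $1$. If $h<p$, then $L^{p/h-1}\le C(\log n)^{ps}$. For $p\ge2$ this follows from $p/h-1<2s$, and for $p<2$ it follows from $1/h<s$. This proves the first two bounds.

**Part three: The endpoint $h=p/(2s+1)$.** Now $p-h=2sh>2$, $p/2-1=h\gamma$, and $\Lambda:=L^{1/p}\lambda\asymp\sqrt{\log n/n}$. The levels $i\ge i_1$ are negligible by the third bound in (8), since
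$$s-1/h+1/p=s(1-2/p)>s/(2s+1).$$

For the remaining levels we use a form of Temlyakov's inequality [19,20]. If $0\le a_{ij}\le\tau$, then
$$\Big\|\sum_{i,j}a_{ij}|\psi_{ij}|\Big\|_p^p\le C\sum_i2^{i(p/2-1)}\tau^{p-h}\|a_i\|_h^h. \tag{11}$$
To prove it, put $x_i=\sum_ja_{ij}|\psi_{ij}|$ and $\Gamma=\sum_i(\tau2^{i/2})^{p-h}x_i^h$. At every point,
$$x_i\le C\min\big\{\tau2^{i/2},\ \Gamma^{1/h}(\tau2^{i/2})^{1-p/h}\big\}.$$
The crossing rule gives $(\sum_ix_i)^p\le C\Gamma$. Integrating and using (3) proves (11).

Let $a_{ij}=|\beta_{ij}|\wedge2\Lambda$, and let $\chi_{ij}$ indicate that the block containing $j$ has $\|\beta_\Delta\|_p>\Lambda/2$. The proof of (9) shows that, on $G$,
$$|d_{ij}|\le a_{ij}+\chi_{ij}|\hat\beta_{ij}-\beta_{ij}|.$$
Part one gives $Ee^{\pm V_j}\le e^\omega$, and hence $E|\hat\beta_{ij}-\beta_{ij}|^p\le C\lambda^p$. Applying Minkowski's inequality in $L^p(P)$ at each point of $[0,1]$, with sums over $i_0\le i<i_1$, we get
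$$E\Big[I_G\Big\|\sum_{i,j}d_{ij}\psi_{ij}\Big\|_p^p\Big]\le C\Big\|\sum_{i,j}(a_{ij}+\lambda\chi_{ij})|\psi_{ij}|\Big\|_p^p.$$

Apply (11) to $(a_{ij})$ with $\tau=2\Lambda$, and to $(\lambda\chi_{ij})$ with $\tau=\lambda$. For the second array, use
$$\lambda^p\sum_j\chi_{ij}\le\Lambda^p\sum_\Delta\big(2\|\beta_\Delta\|_h/\Lambda\big)^h=2^h\Lambda^{p-h}\|\beta_i\|_h^h.$$
By Hölder's inequality, both contributions are at most
$$C\Lambda^{p-h}\sum_{i<i_1}\big(2^{i\gamma}\|\beta_i\|_h\big)^h\le C\Lambda^{p-h}(\log n)^{(1-h/q)_+}.$$
Since $p-h=2ps/(2s+1)$, the proof is complete. □

**Remark 4.** The endpoint bound is attained by this estimator when $q>h$. Fix $1/(2s+1)<x<x'<1/(2\gamma)$ and a small $\varepsilon>0$. At each of the $\asymp\log n$ levels with $n^x\le2^i\le n^{x'}$, select
$$m_i=\big\lfloor\varepsilon(2^{i\gamma}\Lambda)^{-h}(\log n)^{-h/q}\big\rfloor$$
wavelets. Uniformly over these levels, $m_i\to\infty$ and $m_i2^{-i}\le n^{-c}$. We can therefore select them in distinct blocks and with pairwise disjoint supports.

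Let $g-1$ be $\Lambda/2$ times their sum. Then $g\in\mathcal B$ for large $n$. On $G$, every block is discarded, so $\|\hat g-1\|_p\le Cw_{i_0}$. On the other hand,
$$\|g-1\|_p^p\asymp\sum_im_i\Lambda^p2^{ih\gamma}\asymp\Lambda^{p-h}(\log n)^{1-h/q}.$$
Since $P(G)\to1$, the risk has this order, in particular for independent samples.

**Proof of Theorem 3.** By (A2), the function $(\psi_{ij}-\beta_{ij})/\eta$ has total variation at most $C2^{i/2}$, and it has mean zero at $Y_1$. It can thus be written as $C2^{i/2}(v_1-v_2)$, where each $v_k$ is nondecreasing, $|v_k|\le1$ and $Ev_k(Y_1)=0$. Apply Remark 1 to $\pm\sqrt{\log n/n}\,v_k$. Markov's inequality gives
$$P\Big(\Big|\sum_tv_k(Y_t)\Big|>(2p+2)\sqrt{n\log n}\Big)\le2n^{-2p-1}.$$
The scaling coefficient is estimated exactly. By (10), $P(G^c)\le Cn^{-2p}$ for large $\kappa$.

Now use (8) with $L=1$ and $w_i=\tau2^i$, where $\tau=\kappa\sqrt{\log n/n}$.

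- If $p<h(s+1)$, the middle bound decreases and crosses the first where $\tau2^i=2^{-is}$.
- If $p>h(s+1)$, the middle bound increases and crosses the third where $\tau2^i=2^{-i(s-1/h)}$.

In both cases the crossing value is $\tau^{2\nu}$, so $\sum_iR_i\le C\tau^{2\nu}$ on $G$.

If $p=h(s+1)$, the middle bound is the constant $\tau^{2\nu}$. Use it for the $O(\log n)$ levels before it crosses the third bound, and use the third bound afterwards. This gives $\sum_iR_i\le C\tau^{2\nu}\log n$. Taking $p$th powers completes the proof. □
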